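# No Polynomial-Time Lower Bound on Functional Units Is Polynomially Tight Unless ETH Fails

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper asks how accurately the number of functional units (FUs) needed to meet a time constraint can be bounded when that number is small and the data flow graph is large. Assuming the Exponential Time Hypothesis (ETH), every lower-bounding method that runs in time $O(n^C)$ on $n$ operations has, for every sufficiently large $m$, instances on which it reports at most $m$ FUs although $2^{\Omega(\sqrt{m/C})}$ are needed. Schedulers suffer the same gap. This holds for series-parallel graphs with one FU type and single-cycle operations. Assuming Gap-ETH, the gap survives a small constant-factor relaxation of the time constraint, with the constant depending on $m$ and $C$. Without any hypothesis, level $q$ of the Lasserre hierarchy for the standard integer program can be feasible with $m$ FUs although $2^{\Omega(m/q)}$ are needed.**

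## I. Introduction

A designer who fixes the length of a schedule wants to know how much hardware that choice will cost. Given a Data Flow Graph (DFG) $G$ with $n$ operations and a limit of $c$ control steps (csteps), the FU Minimization (FU-Min) problem asks for the least number $m^*=m^*(G,c)$ of FUs that admits a schedule. Since the problem is NP-hard [2], synthesis systems enclose $m^*$ between a lower bound $\underline m$ and the cost of a heuristic schedule.

Chaudhuri and Walker [1] sought the tightest lower bound obtainable by relaxing either precedence or integrality. Their bound was exact on all of their benchmarks, none of which needed more than 16 FUs of a type. This suggests asking whether some efficient bound is always accurate when few FUs are involved. For example, can a polynomial-time method guarantee $m^*\le \underline m^{2}$, or $m^*\le\underline m^{100}$, however large the graph is? We show that under ETH none can.

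### A. Approaches to the FU Lower-Bounding Problem

#### A.1 Relaxations

The interval bound of Fernández and Bussell [3] was applied to synthesis by Sharma and Jain [4]. Gebotys and Elmasry [5] used the linear relaxation of a time-indexed Integer Linear Program (ILP). The Lagrangian bound of [1] is at least as tight as both. A bad example for one of these methods leaves open whether a stronger method succeeds.

#### A.2 Exact Methods and Hardness

Jansen [6], extending a three-machine algorithm of OpenAI, decides whether $m$ FUs suffice in time $n^{O(m^2)}$ for each fixed $m$. Bodlaender and Fellows [7] proved this decision W[2]-hard in the parameter $m$. Their theorem separates $m$ from $m+1$ and says nothing about larger errors. The $4/3$ hardness of Lenstra and Rinnooy Kan [8] concerns schedule length, with $m$ unbounded. If the time constraint may be exceeded by a factor $1+\varepsilon$, list scheduling [9] needs only $O(m^*/\varepsilon)$ FUs. We know of no published result that excludes a guarantee polynomial in $m^*$ when the constraint must be met.

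#### A.3 Our Approach – Limiting All Efficient Methods

The main result is a trade-off between running time and accuracy. Logarithms are binary, and the hypotheses are stated in Section II.

*Theorem 1:* Assume ETH. There is a constant $\delta>0$ with the following property. Fix an integer $m$ and reals $\rho\ge2$ and $C\ge1$ such that
$$C\log^2\rho\le\delta m .$$
Then no algorithm with running time $O(n^C)$ distinguishes $m^*(G,c)\le m$ from $m^*(G,c)>\rho m$. This holds for series-parallel DFGs with one FU type and single-cycle operations.

Assuming Gap-ETH, the same holds with the second case strengthened to $m^*(G,\lfloor(1+\varepsilon)c\rfloor)>\rho m$, for some $\varepsilon=\varepsilon(m,\rho)>0$.

*Corollary 1:* Assume ETH, and let $C\ge1$ and $m\ge C/\delta$. Every lower-bounding method with running time $O(n^C)$ has infinitely many instances with
$$\underline m\le m\qquad\text{and}\qquad m^*>m\,2^{\sqrt{\delta m/C}} .$$
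Every scheduler that meets the time constraint and runs in time $O(n^C)$ has infinitely many instances with $m^*\le m$ on which it uses more than $m\,2^{\sqrt{\delta m/C}}$ FUs.

Thus, under ETH, any constant ratio requires a running-time exponent of $\Omega(m)$, and any ratio polynomial in $m$ requires an exponent of $\Omega(m/\log^2m)$. For the Lasserre hierarchy we obtain a larger gap without a hypothesis (see Table I).

*Theorem 2:* There is a constant $\delta'>0$ such that, for all integers $q\ge1$ and $m\ge q/\delta'$, some series-parallel instance has a level-$q$ Lasserre relaxation that is feasible with $m$ FUs, while $m^*\ge2^{\delta' m/q}$.

| Method | Assumption | Optimum when the method accepts $m$ FUs |
|---|---|---|
| Exact, time $n^{O(m^2)}$ [6] | none | at most $m$ |
| Any lower bound, time $O(n^C)$ | ETH | can be $2^{\Omega(\sqrt{m/C})}$ |
| Lasserre, level $q$ | none | can be $2^{\Omega(m/q)}$ |

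TABLE I. ACCURACY OF FU LOWER BOUNDS

Encoding choices by the delays of long chains is an idea from [7]; see also [10]. We add two things. First, each delay stores a whole part of a truth assignment, in such a way that an unsatisfiable formula causes collisions in every short interval. Second, the objects that collide are smaller copies of the same construction. Each level of nesting then *adds* $k$ FUs for a satisfiable formula, and *doubles* the demand for an unsatisfiable one. The Gap-ETH statement uses the self-matching strings of Haeupler and Shahrasbi [11]. Theorem 2 carries a known Lasserre gap through a reduction, in the manner of Tulsiani [12].

Section II gives the definitions and the cited results. Section III turns a formula into periodic sets, and Section IV turns those sets into a DFG. Sections V and VI derive the two theorems. The lemmas are proved in the Appendix.

## II. Formal Description of the Problem

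A DFG is a directed acyclic graph of operations, each occupying one FU for one cstep. A *schedule* maps the operations to $\{0,\dots,c-1\}$ so that $o$ comes strictly before $o'$ whenever $o\to o'$. A DFG is *series-parallel* if its partial order is built from single operations by series and parallel composition. Schedules with $m$ FUs are the 0/1 solutions of the ILP used in [1]:

$$\sum_t x_{o,t}=1\quad\forall o,\tag{A}$$
$$\sum_o x_{o,t}\le m\quad\forall t,\tag{R}$$
$$\sum_{t'\ge t}x_{o,t'}+\sum_{t'\le t}x_{o',t'}\le1\quad\forall t,\ \forall o\to o'.\tag{P}$$

The *level-$q$ Lasserre relaxation* is feasible if there is a linear functional $\mathbb E$ on polynomials of degree at most $2q+1$ such that:

- $\mathbb E[1]=1$;
- $\mathbb E[hp]=0$ whenever $\deg(hp)\le2q+1$ and $h=0$ is an equation (A) or an equation $x_{o,t}^2-x_{o,t}=0$;
- $\mathbb E[gp^2]\ge0$ whenever $\deg p\le q$ and $g$ is either $1$ or the slack of an inequality (R) or (P).

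A *formula* $\varphi$ has clauses $\Gamma_0,\dots,\Gamma_{N-1}$, each with at most three literals, and each variable occurs in at most $\Delta$ clauses. It is *$\gamma$-unsatisfiable* if every assignment falsifies at least $\gamma N$ clauses. Unsatisfiability is the case $\gamma=1/N$. We use the standard bounded-occurrence forms of the two hypotheses.

*ETH* (with sparsification [13]): For some constants $\Delta$ and $0<\beta\le1$, no deterministic algorithm decides satisfiability of such formulas in time $O(2^{\beta N})$.

*Gap-ETH* [14], [15]: For some constants $\Delta$, $0<\beta\le1$ and rational $0<\gamma\le1$, no such algorithm distinguishes satisfiable from $\gamma$-unsatisfiable formulas.

A string $S_0\cdots S_{N-1}$ is *$\theta$-self-matching* if it has the following property: every sequence of pairs $(r,r')$ that is strictly increasing in both coordinates, with $r\ne r'$ and $S_r=S_{r'}$, has at most $\theta N$ terms.

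*Fact 1* [11]: For each fixed $\theta>0$, such a string of any length $N$ can be constructed in deterministic polynomial time over an alphabet whose size depends only on $\theta$.

*Fact 2* [16], [17]: There is a constant $a\ge1$ such that, for every integer $\nu\ge2$, some unsatisfiable 3-CNF formula with at most $a\nu$ clauses has a linear functional $\mathbb E_0$ with the following properties. It is defined on functions of degree at most $2\nu$ on the Boolean cube. It satisfies $\mathbb E_0[1]=1$, and $\mathbb E_0[p^2]\ge0$ for $\deg p\le\nu$. Finally, $\mathbb E_0[\chi p]=0$ whenever $\deg p\le2\nu-3$ and $\chi$ is the indicator that a given clause is false.

## III. Forming Periodic Sets from a Formula

Fix $k\ge2$ and $\gamma\ge 1/N$. We build $k$ periodic sets $A_0,\dots,A_{k-1}\subseteq\mathbb Z$, called *tracks*. Let $S$ be a $\gamma/(8k)$-self-matching string of length $N$. Only two cases are needed. For $\gamma=1/N$ we take $S_r=r$, and for constant $\gamma$ we use Fact 1.

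### Step 1: Distributing the Variables

Track 0 serves as a reference. Give each clause an *owner* among tracks $1,\dots,k-1$, with at most $\lceil N/(k-1)\rceil$ clauses per owner. A track *holds* the variables of the clauses it owns. Put
$$J=3\Delta\lceil N/(k-1)\rceil .$$
Each variable shares a track with fewer than $J$ other variables. Greedy coloring therefore gives each variable $z$ a place $j(z)\in\{0,\dots,J-1\}$ such that variables held by a common track have different places. For $b\in\mathbb Z$, let $b[j]$ be the digit of weight $6^j$ in the base-6 expansion of $b\bmod 6^J$.

### Step 2: Defining Symbols

The *type* of a clause records its owner and, for each literal in order, its sign and the set of tracks holding its variable. It does not record the names of the variables, so the number of possible types depends only on $k$. An integer $f=Nb+r$, with $0\le r<N$, has the *symbol*
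$$\sigma(f)=\big(S_r,\ \text{type of }\Gamma_r,\ (b[j(z)])_{z\in\Gamma_r}\big).$$
Let $\Sigma$ be the set of all possible triples of this form.

Let $i<i'$. A pair $(\sigma,\sigma')\in\Sigma^2$ is *$(i,i')$-compatible* if its first two components agree and its digits pass the following test. For each variable $z$ of the clause, let $e_z$ be its digit in $\sigma'$ minus its digit in $\sigma$, modulo 6.

- If $i=0$, we require $e_z\in\{0,1,3,4\}$ for each $z$ held by $i'$. If $i'$ is the owner, the clause must also be satisfied when $\{0,1\}$ is read as false and $\{3,4\}$ as true.
- If $i\ge1$, we require $e_z\in\{5,0,1\}$ for each $z$ held by both $i$ and $i'$.

The type supplies all the information that this test needs.

### Step 3: Writing Symbols into Frames

Let $Y$ be the number of incompatible quadruples $(i,i',\sigma,\sigma')$. Put $Z=4k+(4k+1)Y$ and $F=2Z$. *Frame* $f$ is the integer interval $[Ff,F(f+1))$, with local positions $0,\dots,F-1$.

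For each incompatible quadruple, reserve a *zone* of $4k$ consecutive local positions within $[Z+2k,F-2k]$. Leave at least one unused position between zones. In frame $f$, the tracks contain the following points.

- Track 0 contains $0,\dots,Z$.
- Track $i\ge1$ contains the two *guards* $Z+2i$ and $F-2i$.
- The zone of $(i,i',\sigma,\sigma')$ belongs to $A_i$ if $\sigma(f)=\sigma$, and to $A_{i'}$ if $\sigma(f)=\sigma'$.

Every track has period $W=FN6^J$. For fixed $k$, we have $F=O(N^2)$ when $\gamma=1/N$, and $F$ is independent of $N$ when $\gamma$ is constant. Write $B_i=A_i\cup(A_i+1)$.

*Lemma 1:* Every assignment $y$ determines integer shifts $s_i(y)\in[0,W)$, where $s_i(y)$ depends only on the variables held by track $i$. If $i\ne i'$ and $y$ satisfies all clauses owned by $i$ or $i'$, then $B_i+s_i(y)$ and $B_{i'}+s_{i'}(y)$ are disjoint.

*Proof:* See Appendix I.

A schedule can change its shifts as time passes, so the converse must allow for drift. A *walk* of length $K$ consists of integer sequences $a_i(0),\dots,a_i(K)$, one for each track, whose increments are 0 or 1. An index $\tau\in[0,K)$ is a *stall* if $a_i(\tau+1)=a_i(\tau)$ for some $i$. It is a *collision* if $a_i(\tau)\in A_i$ for two different values of $i$. An index of either kind is an *event*.

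*Lemma 2:* If $\varphi$ is $\gamma$-unsatisfiable, every walk of length $3NF$ has at least $\gamma N/2$ events.

*Proof:* See Appendix II.

From now on, let
$$K=24kNF,\qquad \eta=\gamma/(6F).$$
Cutting a walk into $8k$ pieces gives the following form of the lemma.

*Corollary 2:* If $\varphi$ is $\gamma$-unsatisfiable, every walk of length $K$ has at least $\eta K$ events. Moreover, $\eta K\ge4k$.

For fixed $k$, the period $W$ is exponential in $N$ but $K$ is only polynomial. This difference lets us force many collisions to happen simultaneously while enlarging the graph by only a polynomial factor in $N$.

## IV. Nesting the Sets in a Data Flow Graph

Fix a depth $D\ge1$ and consider words over $\{0,\dots,k-1\}$. Words of length $D$ are *leaves*. Shorter words, including the empty word, are *nodes*. Define
$$\varepsilon=\frac{(\eta/2)^{2^D}}{3k^{D+1}},\qquad\lambda=\Big\lceil\frac{2D}{\varepsilon}\Big\rceil,\qquad Q=K^{k^D},\tag{1}$$
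$$L=\lambda WQ,\qquad M=L+WQ,\qquad H=L^D,\qquad c=M^D.\tag{2}$$
The critical path will have length $H$, and the time constraint is $c$. They satisfy
$$c=(1+1/\lambda)^DH\le(1+\varepsilon)H.\tag{3}$$

For a node $u$, let $\iota(u)$ be its value as a base-$k$ numeral, with value 0 for the empty word. Put
$$\kappa_u=K^{\iota(u)},\qquad U_u=\kappa_uL^{D-1-|u|}.$$
We call $U_u$ the *scale* of $u$. Since $K\kappa_u$ divides $L$, longer nodes have smaller scales. Distinct nodes have distinct scales, and the larger is a multiple of $K$ times the smaller.

A *level* is an integer $\ell\in[0,H)$, with base-$L$ digits $\ell_0,\dots,\ell_{D-1}$, most significant first. It *activates* the word $ui$ if $\lfloor\ell/U_u\rfloor\in B_i$. Since $W$ divides $L/\kappa_u$, this is equivalent to
$$\lfloor \ell_{|u|}/\kappa_u\rfloor\in B_i.\tag{4}$$

For a leaf $v$, let $w(v,\ell)$ be the shortest nonempty prefix of $v$ that $\ell$ does not activate, or $v$ itself if there is none. The operations of $G$ are the distinct pairs $(\ell,w(v,\ell))$. The second entry is the *label* of the operation. The edges of $G$ are those of the $k^D$ chains
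$$P_v:\quad(0,w(v,0))\to(1,w(v,1))\to\dots\to(H-1,w(v,H-1)).$$
An operation with label $w$ lies on $P_v$ for every leaf $v$ extending $w$.

Informally, $G$ consists of $k$ parallel chains. Wherever track $i$ is active, chain $i$ forks into $k$ chains, which behave in the same way at a finer scale.

*Lemma 3:* $G$ is series-parallel.

*Proof:* See Appendix III.

We next describe a family of schedules. Choose an assignment $y^u$ for each node $u$. Place the operation $(\ell,w)$ in the cstep $t$ whose base-$M$ digits, most significant first, are
$$t_d=\begin{cases}\ell_d+\kappa_u\,s_i(y^u),& d<|w|,\text{ where $ui$ is the prefix of $w$ of length }d+1,\\ \ell_d,& d\ge|w|.\end{cases}\tag{5}$$
These are valid digits because $\kappa_us_i<WQ$.

For a node $u$ and a cstep $t$, set $\pi_u(t)=1$ if every nonempty prefix $u'i$ of $u$ satisfies
$$\lfloor t_{|u'|}/\kappa_{u'}\rfloor\in B_i+s_i(y^{u'}),\tag{6}$$
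and set $\pi_u(t)=0$ otherwise.

*Lemma 4:* For any choice of the assignments, (5) defines a schedule. In cstep $t$ it executes at most $\pi_u(t)$ operations with any given label $ui$. If every $y^u$ satisfies $\varphi$, it uses at most $kD$ FUs.

*Proof:* See Appendix IV.

*Lemma 5:* If $\varphi$ is $\gamma$-unsatisfiable, every schedule of $G$ of length at most $(1+\varepsilon)c$ uses at least $k2^{D-1}$ FUs.

*Proof:* See Appendix V.

## V. The Limit on Polynomial-Time Bounds

The graph has about $2^{O(DN/k)}$ operations, so $k$ must be large compared with $CD$. A satisfiable formula costs $kD$ FUs. These two requirements together produce the square root in Corollary 1.

*Proof of Theorem 1:* Take $\Delta$ and $\beta$ from the hypothesis, and put $\delta=\beta/(784\Delta)$. Use $\gamma=1/N$ under ETH. Under Gap-ETH use its constant $\gamma$, and assume $N\ge1/\gamma$. Set
$$D=\lceil6\log\rho\rceil,\qquad k=\lfloor m/D\rfloor .$$
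Then $6\le D\le7\log\rho$ and $m\ge784\log^2\rho\ge4D$. Hence $k-1\ge m/(2D)$.

If $\varphi$ is satisfiable, Lemma 4 gives $m^*(G,c)\le kD\le m$. If $\varphi$ is $\gamma$-unsatisfiable, Lemma 5 gives
$$m^*(G,c)\ge m^*(G,\lfloor(1+\varepsilon)c\rfloor)\ge k2^{D-1}\ge\frac{2^D}{4D}\,m>2^{D/6}m\ge\rho m .$$
When $\gamma$ is constant, $F$ and $\eta$ do not depend on $N$, so $\varepsilon$ depends only on $m$ and $\rho$.

It remains to bound the size of $G$. The numbers $k$, $D$ and $\Delta$ are fixed, so $F$, $K$, $Q$ and $\lambda$ are polynomially bounded in $N$. Therefore
$$n\le k^DL^D\le6^{JD}N^{O(1)}\le216^{\Delta DN/(k-1)}N^{O(1)} .$$
Each label $w(v,\ell)$ is computable in time $N^{O(1)}$. Since $216<2^8$, both $n$ and the time to construct $G$ are $O(2^{8\Delta DN/(k-1)})$. Finally,
$$\frac{8\Delta CD}{k-1}\le\frac{16\Delta CD^2}{m}\le\frac{784\,\Delta\, C\log^2\rho}{m}\le\beta .$$
An $O(n^C)$ algorithm would thus distinguish the two kinds of formula in time $O(2^{\beta N})$, contrary to the hypothesis. □

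*Proof of Corollary 1:* Take $\rho=2^{\sqrt{\delta m/C}}\ge2$. Suppose a bounding method had only finitely many of the stated instances. After storing these in a table, the test $\underline m\le m$ would distinguish the two cases of Theorem 1. For a scheduler, test whether it uses at most $\rho m$ FUs. □

The hard graphs are covered by $k^D$ chains, so their width and their optimum are bounded independently of $N$. A factor in the running time that depends on either quantity therefore does not affect these conclusions.

## VI. The Limit on Strengthened Relaxations

Now take the formula of Fact 2 with $\nu=3q+6$. Apply the construction with $\Delta=N$, $\gamma=1/N$ and $k=N+1$. Each track owns at most one clause, so each shift depends on at most three variables.

*Lemma 6:* For every $D$, the level-$q$ Lasserre relaxation of this instance is feasible with $m$ FUs whenever $m\ge kD$.

*Proof:* See Appendix VI.

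*Proof of Theorem 2:* We have $2\le k\le a(3q+6)+1\le10aq$. Put $\delta'=1/(20a)$, so that $m\ge k$, and let $D=\lfloor m/k\rfloor\ge\delta'm/q$. Lemma 6 gives feasibility. Lemma 5 gives $m^*\ge k2^{D-1}\ge2^{D}$. □

The bound of [1] is also at most $m$ on these instances. The point $(\mathbb E[x_{o,t}])$ satisfies (A), (R) and (P). For integer $m$, constraints (A) and (R) with $x\ge0$ define an integral transportation polytope. The point is therefore feasible for the convex-hull form of the Lagrangian dual used in [1].

## VII. Summary and Future Work

Under ETH, no polynomial-time lower bound or scheduler is guaranteed to stay within a polynomial of the optimal number of FUs. The loss is at least $2^{\Omega(\sqrt m)}$, even for series-parallel graphs with one FU type. For each fixed level of the Lasserre hierarchy, it is $2^{\Omega(m)}$ unconditionally.

These are worst-case results on very large graphs, and they do not conflict with the benchmark results of [1]. We have not proved a matching upper bound. The main remaining question is whether the square root in Corollary 1 can be removed, or whether a polynomial-time algorithm can guarantee $2^{o(m^*)}$ FUs.

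## Appendix

### I. Proof of Lemma 1

Write $y(z)\in\{0,1\}$ and define
$$g_i=\sum_{z\text{ held by }i}3\,y(z)\,6^{j(z)},\qquad s_i(y)=(-FNg_i)\bmod W .$$
In particular, $g_0=0$. In frame $Nb+r$, the set $A_i+s_i(y)$ has the local positions that $A_i$ has in frame $N(b+g_i)+r$. Call the symbol of the latter frame $\sigma_i$.

All the $\sigma_i$ agree in their first two components. If track $i$ holds $z$, then
$$(b+g_i)[j(z)]-b[j(z)]\equiv3y(z)+\text{carry}\pmod6,$$
where the carry is 0 or 1. Relative to track 0, every holder of $z$ therefore reads the value $y(z)$. The digits of two holders differ by at most 1 modulo 6. Hence, for $i<i'$, the pair $(\sigma_i,\sigma_{i'})$ is $(i,i')$-compatible whenever $y$ satisfies the clauses that these tracks own.

It follows that no zone belongs to both shifted tracks. Distinct zones, the guards, and the blocks $[0,Z]$ are at distance at least 2 from one another, also across frame boundaries. Thus $A_i+s_i(y)$ and $A_{i'}+s_{i'}(y)$ are at distance at least 2, which proves the lemma. □

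### II. Proof of Lemma 2

Suppose a walk of length $3NF$ has fewer than $\gamma N/2$ events. Track 0 advances by more than $2NF$. For some $b_0$, it therefore passes completely through all the frames $Nb_0+r$ with $0\le r<N$. Call $r$ *clean* if no event occurs while track 0 is in frame $Nb_0+r$. Fewer than $\gamma N/2$ values of $r$ are not clean.

*Clean frames have compatible symbols.* During a clean frame, each offset $a_i-a_0$ is constant. While track 0 passes through local positions $0,\dots,Z$, track $i\ge1$ passes through $Z+1$ consecutive positions and meets no guard. The gap from $Z+2i$ to $F-2i$ is too short for this. These positions therefore lie strictly between $-2i$ and $Z+2i$, modulo $F$. Consequently,
$$a_i-a_0=Fh_i(r)+\xi_i(r),\qquad|\xi_i(r)|<2k,\tag{7}$$
for integers $h_i(r)$ and $\xi_i(r)$, which are zero for $i=0$. Put $f_i(r)=Nb_0+r+h_i(r)$.

Suppose the pair $(\sigma(f_i(r)),\sigma(f_{i'}(r)))$ were $(i,i')$-incompatible, and let its zone begin at local position $\zeta$. When track 0 is at local position $\zeta+2k$, (7) places tracks $i$ and $i'$ inside that zone, in frames $f_i(r)$ and $f_{i'}(r)$ respectively. This is a collision. So all pairs are compatible.

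*Most clean frames test the same clause on all tracks.* When track 0 is at local position $Z$ of a clean frame $r$, track $i$ is in frame $f_i(r)$. Between this index and the corresponding index of a later clean frame, at least $F$ steps are not stalls. Hence $f_i$ is strictly increasing on clean values of $r$.

Track $i$ advances by at most $3NF$, so $\lfloor f_i(r)/N\rfloor$ takes at most four values. For each value, the pairs $(r,\ f_i(r)\bmod N)$ increase strictly in both coordinates. By compatibility with track 0, each pair joins equal letters of $S$. The self-matching property shows that at most $4\gamma N/(8k)$ clean values of $r$ have $N\nmid h_i(r)$.

Call $r$ *aligned* if it is clean and $N\mid h_i(r)$ for every $i$. Summing over the tracks, we find that fewer than $\gamma N$ values of $r$ are not aligned.

*Aligned frames read one assignment.* An offset changes only at a stall, and then by at most 1. It thus varies by less than $N$ over the whole walk. By (7), two aligned values of $r$ with different $h_i(r)$ would have offsets at least $NF-4k\ge N$ apart. So there are fixed integers $b_i$ with $f_i(r)=Nb_i+r$ for all aligned $r$.

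Define the *reading* of a variable $z$ by a holder $i$ to be $b_i[j(z)]-b_0[j(z)]$ modulo 6. Set $z$ to true exactly when its lowest-numbered holder reads 3 or 4.

Let $r$ be aligned and $z\in\Gamma_r$. By compatibility, all readings of $z$ lie in $\{0,1,3,4\}$, and any two differ by at most 1 modulo 6. They therefore all lie in $\{0,1\}$ or all lie in $\{3,4\}$. So the readings by the owner of $\Gamma_r$ agree with our assignment, and those readings satisfy $\Gamma_r$. The assignment falsifies fewer than $\gamma N$ clauses, a contradiction. □

### III. Proof of Lemma 3

Let $u$ be a word, and let $I$ be an interval of levels that all activate every nonempty prefix of $u$. Let $G(u,I)$ be the union, restricted to $I$, of the chains $P_v$ with $v$ extending $u$. We show by downward induction on $|u|$ that $G(u,I)$ is series-parallel.

If $u$ is a leaf, $G(u,I)$ is a chain. Otherwise it is the parallel composition of $k$ parts, where part $i$ has the labels that extend or equal $ui$. A level that does not activate $ui$ contributes a single operation to this part, and that operation lies on all of the part's chains. A maximal interval $I'\subseteq I$ of levels that activate $ui$ contributes $G(ui,I')$. The part is the series composition of these pieces.

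Taking $u$ empty and $I=[0,H)$ proves the lemma. □

### IV. Proof of Lemma 4

Consider the edge of $P_v$ from level $\ell$ to level $\ell+1$. Let $d$ be the most significant digit position that changes. For $d'\le d$, the condition $d'<|w(v,\ell)|$ says that the prefixes of $v$ of lengths $1,\dots,d'$ are all activated. By (4), this depends only on $\ell_0,\dots,\ell_{d'-1}$, which do not change.

Hence (5) adds the same amounts to digits $0,\dots,d$ at both ends of the edge. The digits $t_0,\dots,t_{d-1}$ stay the same and $t_d$ increases by one. The cstep increases, so (5) is a schedule.

A label and a cstep determine $\ell$ through (5). Each label is therefore used at most once per cstep. If $(\ell,ui)$ is an operation, then $\ell$ activates every nonempty prefix of $u$. By (4) and (5), its cstep satisfies (6) for each such prefix, so $\pi_u(t)=1$.

Finally, suppose two distinct nodes of equal length both have $\pi(t)=1$. Let $u'$ be their longest common prefix. Then (6) holds at $u'$ for two different tracks. By Lemma 1, $y^{u'}$ falsifies a clause owned by one of these tracks. If all the assignments satisfy $\varphi$, at most one node of each length $0,\dots,D-1$ has $\pi_u(t)=1$. At most $kD$ operations are then executed in cstep $t$. □

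### V. Proof of Lemma 5

By (3), the schedule has length at most $(1+3\varepsilon)H$. Call a cstep *good* if every chain $P_v$ executes an operation in it, and *bad* otherwise. The *density* of an interval is the fraction of its csteps that are bad. Each chain is idle in at most $3\varepsilon H$ of the csteps. By (1), the density of $[0,H)$ is at most
$$3\varepsilon k^D=(\eta/2)^{2^D}/k.\tag{8}$$

Let $\mathrm{pos}_v(t)$ be the number of operations of $P_v$ executed before cstep $t$. In a good cstep, $P_v$ executes its operation at level $\mathrm{pos}_v(t)$.

A node $u$ is *open* in a good cstep if, for some leaf $v$ extending $u$, the chain $P_v$ executes an operation whose label is longer than $u$. The same then holds for every leaf extending $u$. Indeed, an operation whose label is a prefix of $u$ lies on all of these chains, and a chain executes at most one operation per cstep. The empty word is always open. The definition of the labels also gives the following rule.

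(∗) Suppose $u$ is open in a good cstep $t$, $ui$ is a node, and $v$ is a leaf extending $ui$. If level $\mathrm{pos}_v(t)$ activates $ui$, then $ui$ is open in $t$.

We say that $u$ is open *on* an interval if it is open in every good cstep of that interval.

*Claim:* Let $|u|\le D-2$. Suppose $u$ is open on an interval $I$ whose length is a multiple of $KU_u$ and whose density is at most $\mu\le\eta/(4k)$. Then two children of $u$ are open on a common subinterval of $I$ that has length $U_u$ and density at most $2\mu/\eta$.

To prove the claim, write $U=U_u$. By averaging, $I$ contains an interval $[T,T+KU)$ of density at most $\mu$. For each $i$, choose a leaf $v_i$ extending $ui$, and put
$$a_i(\tau)=\lfloor\mathrm{pos}_{v_i}(T+\tau U)/U\rfloor,\qquad0\le\tau\le K.$$
These sequences form a walk. Each $\mathrm{pos}_{v_i}$ grows by at least $(1-\mu)KU$, so each $a_i$ has at most $\mu K+1$ zero increments. The number of stalls is at most $k(\mu K+1)\le\eta K/2$. By Corollary 2, there are at least $\eta K/2$ collisions.

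The intervals $I_\tau=[T+\tau U,\ T+(\tau+1)U)$ contain at most $\mu KU$ bad csteps in total. For some collision $\tau$, the density of $I_\tau$ is therefore at most $2\mu/\eta$. Let $i$ be either of two tracks that collide at $\tau$. For every $t\in I_\tau$,
$$\lfloor\mathrm{pos}_{v_i}(t)/U\rfloor\in\{a_i(\tau),a_i(\tau)+1\}\subseteq B_i .$$
By (∗), $ui$ is open on $I_\tau$. This proves the claim.

We now maintain an interval and a set of nodes that are open on it. Start with $[0,H)$ and the empty word. Among the untreated nodes in the set that have length at most $D-2$, select the one of largest scale. Apply the claim to it, pass to the subinterval, and add its two children to the set. Nodes already in the set remain open on the subinterval. After $2^{D-1}-1$ applications, the set contains $2^{D-1}$ nodes of length $D-1$.

We check that the claim applies each time. Initially, $H=L^D$ is a multiple of $KL^{D-1}$. Afterward, the length of the interval is the scale of the node treated last. Nodes are treated in strictly decreasing order of scale, so this length is a multiple of $K$ times the next scale. By (8), the density after $j<2^{D-1}$ applications is at most
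$$(\eta/2)^{2^D-j}/k\le(\eta/2)^2/k\le\eta/(4k).$$

In particular, the final interval contains a good cstep. In that cstep, $2^{D-1}$ nodes of length $D-1$ are open. For each of the $k$ leaves $v$ below each of these nodes, $P_v$ executes an operation with label $v$. These $k2^{D-1}$ operations are distinct. □

### VI. Proof of Lemma 6

Regard the assignments $y^u$ as disjoint copies of the Boolean variables. The *local degree* of a function is the largest of its degrees in the individual copies.

Let $\mathbb E$ be the tensor product of one copy of $\mathbb E_0$ for each node. It is defined on functions of local degree at most $2\nu$, and $\mathbb E[1]=1$. Its moment matrix is a Kronecker product of positive semidefinite matrices. Hence $\mathbb E[h^2]\ge0$ whenever $h$ has local degree at most $\nu$. Also, $\mathbb E[\chi h]=0$ if $\chi$ indicates that a clause is false in one copy and $h$ has local degree at most $2\nu-3$.

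For $x_{o,t}$, substitute the indicator that (5) places $o$ in cstep $t$. This indicator depends on at most one shift per node, and so on at most three variables per copy. A polynomial of degree $j$ in $x$ thus becomes a function of local degree at most $3j$, and $\mathbb E$ induces a functional on polynomials of degree at most $2q+1$.

By Lemma 4, equations (A) and $x_{o,t}^2=x_{o,t}$ hold identically after the substitution. Let $\deg p\le q$. If $g$ is a 0/1-valued function of local degree at most 6, then
$$\mathbb E[gp^2]=\mathbb E[(gp)^2]\ge0,\tag{9}$$
because $3q+6=\nu$. This covers $g=1$ and, by Lemma 4, the slack of every constraint (P).

It remains to treat (R). Fix $t$ and write $\pi_u=\pi_u(t)$. Let $X_w$ be the number of operations with label $w$ in cstep $t$, and put $R_d=1-\sum_{|u|=d}\pi_u$. The slack of (R) is
$$(m-kD)+\sum_{u,i}(\pi_u-X_{ui})+k\sum_{d=0}^{D-1}R_d .$$
The first term is a nonnegative constant. Each $\pi_u-X_{ui}$ is 0/1-valued by Lemma 4 and has local degree at most 3, so (9) applies to it. For the last terms, we use
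$$R_d=R_d^2-\sum_{u\ne\bar u,\ |u|=|\bar u|=d}\pi_u\pi_{\bar u},$$
where the sum is over ordered pairs.

As shown in Appendix IV, $\pi_u\pi_{\bar u}=1$ forces one of at most two specified clauses to be false in the copy belonging to the longest common prefix of $u$ and $\bar u$. Let $\chi$ and $\chi'$ be the indicators of these events, taking the indicator to be 0 for track 0. Then
$$\pi_u\pi_{\bar u}=\pi_u\pi_{\bar u}\,(\chi+\chi'-\chi\chi').$$
So $\pi_u\pi_{\bar u}p^2$ is a sum of clause indicators multiplied by functions of local degree at most $6q+9=2\nu-3$, and $\mathbb E$ vanishes on it. Since $R_d$ has local degree at most 3,
$$\mathbb E[R_dp^2]=\mathbb E[(R_dp)^2]\ge0 .$$
All conditions of the relaxation hold. □
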